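# THE COHERENCE EXPONENT OF SPARSE DEMIXING: A POLYNOMIAL-TIME DECODER AND A LOW-DEGREE LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Zhou and Liang showed that a convex program separates two random-sign signals in orthonormal bases if the $j$-th coefficient of the second signal vanishes with probability at least $\mu_j$, up to logarithmic factors. Here $\mu_j$ is the local subspace coherence. We ask which power of $\mu_j$ is needed. Suppose that the nonzero coefficients of the second signal are independent, with known, even, bounded, $\beta$-Hölder densities that have exponential tails, where $0\le\beta\le1/2$. For every pair of orthonormal bases, we give a polynomial-time decoder that needs only $\mu_j^{1+\beta}$, up to logarithmic factors. Conversely, for every signal subspace with a restricted isometry property, we construct such densities for which all estimators of low coordinate degree fail just below this level, although exhaustive search succeeds down to order $\mu_j^2\log n$. For these estimators, the exponent $1$ cannot be improved over bounded densities, and smoothness beyond $\beta=1/2$ brings no further gain in the worst case.

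*Index Terms*— signal demixing, local subspace coherence, low coordinate degree, cluster expansion.

## 1. INTRODUCTION

Suppose that we observe

$$z_0=x_0+y_0\in\mathbb R^n,$$

and that $\Psi x_0$ and $\Phi y_0$ have many zero entries for two known orthogonal matrices $\Psi,\Phi$. The usual way to separate the components is to solve

$$\min_{x,y}\ \|\Psi x\|_1+\lambda\|\Phi y\|_1\quad\text{s.t.}\quad x+y=z_0. \tag{P}$$

Early guarantees for (P) depend on the mutual coherence of the bases [2]. Zhou and Liang [1] gave a local guarantee. Let $\mathcal X$ be the span of the rows of $\Psi$ that occur in $x_0$, let $\phi_j$ be the $j$-th row of $\Phi$, and define

$$\text{(Local Subspace Coherence)}:\quad \mu_j:=\|\mathrm P_{\mathcal X}\phi_j\|_2 .$$

In their model all signs are random, and $\phi_j$ occurs in $y_0$ with probability $p_j\le1-n^{-3}$. Their theorem says that (P) is exact with high probability if

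$$1-p_j\ge C_0\,\mu_j\log^2n\quad\text{for all }j. \tag{1}$$

Since $\mu_j$ is typically a negative power of $n$, the exponent of $\mu_j$ in (1) matters much more than the logarithm. We call it the *coherence exponent*.

The closest results concern regression with $n$ samples, $d$ random covariates and a fraction $q$ of noiseless responses. There the subspace is known and $\mu_j^2\approx d/n$. For arbitrary oblivious noise, efficient algorithms succeed when $n\gtrsim d/q^2$ [3], which is exponent $1$. Diakonikolas et al. [4] proved a statistical query lower bound of order $\sqrt d/q^2$, up to logarithms, and conjectured the order $d/q^2$. For planted linear regression, Compton and Schramm [5] obtained exact recovery when $qn\gg d^{3/4}n^{1/4}$, with a nearly matching statistical query lower bound. This is exponent $3/2$, and its discovery for random designs is theirs.

This paper places these two values at the ends of a continuum, and does so for deterministic bases, unknown supports and non-uniform probabilities. There are three contributions.

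1. For known $\beta$-Hölder coefficient densities with exponential tails, $0\le\beta\le1/2$, we attain exponent $1+\beta$ in polynomial time for every pair of bases.
2. For every subspace with a restricted isometry property, we show that estimators of low coordinate degree cannot exceed exponent $1+\beta$ over this class of densities, even if they know the subspace. At $\beta=0$ this gives the scaling $d/q^2$ conjectured in [4], though for a different class of algorithms and for fixed designs.
3. We show that this obstruction is not information-theoretic: exhaustive search attains exponent $2$ on the same instances.

Below, $C$ and $c$ denote positive constants that may change from line to line, $L:=\log n$, and $\varphi$ is the standard Gaussian density.

## 2. PRELIMINARY

We work in the coordinates of $\Phi$. Let $U:=\Phi\Psi^\top$, with columns $u_i$, and write

$$z:=\Phi z_0=x+y,\qquad x=U\theta,\qquad \theta:=\Psi x_0,\qquad y:=\Phi y_0 .$$

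Let $S$ be the support of $\theta$ and $s:=|S|$. Let $V$ consist of the columns of $U$ indexed by $S$, and put $P:=VV^\top$. Then

$$\mu_j^2=P_{jj}=\sum_{i\in S}U_{ji}^2=\sum_{l}P_{jl}^2 . \tag{2}$$

We also write $q_j:=1-p_j$ and $\Omega:=\{j:y_j=0\}$.

For $0\le\beta\le1/2$, let $\mathcal D(\beta,B)$ be the class of even probability densities $f$ such that

$$f\le B,\qquad |f(r)-f(r')|\le B|r-r'|^\beta,\qquad \int e^{|r|}f(r)\,dr\le B .$$

No continuity is required when $\beta=0$.

**Assumption 1.** *The components satisfy the following.*

1. *The set $S$ is fixed. The magnitudes of $\theta_S$ are arbitrary. Given the magnitudes, the signs are independent and uniform.*
2. *The $y_j$ are independent of each other and of $\theta$. The law of $y_j$ is $\nu_j=q_j\delta_0+p_jf_j(r)\,dr$, where $f_j\in\mathcal D(\beta,B)$ and $q_j\ge n^{-3}$.*

This is the model of [1] with a law specified for the magnitudes of $y$. The lower bound concerns the following class of estimators; see [6] for its use in hypothesis testing.

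**Definition 1.** *An estimator has coordinate degree at most $D$ if it has the form $\hat x=\sum_{|J|\le D}F_J(z_J)$, with square-integrable $\mathbb R^n$-valued functions $F_J$.*

The $F_J$ may depend arbitrarily on the bases, on $S$ and on the laws of $\theta$ and $y$. The class contains all polynomials of degree $D$ in arbitrary bounded entrywise transformations of $z$.

**Definition 2.** *The subspace $\mathcal X$ is $D$-regular if, whenever $|J|\le D$,*

$$\tfrac12\operatorname{diag}(P_{JJ})\preceq P_{JJ}\preceq\tfrac32\operatorname{diag}(P_{JJ}).$$

This is the restricted isometry property of the unit vectors $\mathrm P_{\mathcal X}\phi_j/\mu_j$.

Besides the scalar inequalities of Hoeffding and Bernstein, we use three published results.

**(F1)** *Matrix Bernstein inequality* [7]. Suppose that a matrix has orthonormal columns, and that its rows satisfy $\|w_j\|_2^2\le q_j/A$. Then for $0<t\le1$,

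$$\mathbb P\Big(\Big\|\sum_{j\in\Omega}q_j^{-1}w_jw_j^\top-\mathrm{Id}\Big\|>t\Big)\le2ne^{-At^2/3}.$$

**(F2)** *Talagrand's inequality* [8]. A convex 1-Lipschitz function $G$ of independent variables with values in $[-R,R]$ satisfies $\mathbb P(|G-\mathbb EG|>tR)\le Ce^{-ct^2}$.

**(F3)** *Tree-graph inequality* [9, Proposition 6.1(b)]. Let $v_{jl}\in\mathbb C$ and $a_j\ge0$ satisfy $\sum_{\{j,l\}\subset I}\operatorname{Re}v_{jl}\ge-\sum_{j\in I}a_j$ for all $I\subset J$. Then

$$\Big|\sum_{\mathsf G\text{ connected on }J}\ \prod_{jl\in\mathsf G}(e^{-v_{jl}}-1)\Big|\le e^{\sum_{j\in J}a_j}\sum_{\mathsf T\text{ tree on }J}\ \prod_{jl\in\mathsf T}|v_{jl}| .$$

## 3. MAIN RESULTS AND DISCUSSION

The decoder in our first result knows $\Psi,\Phi,\beta,B$ and the laws $\nu_j$. It does not know $S$ or the $\mu_j$. Polynomial time means one linear program and polynomially many real operations. These include evaluations of $f_j$ and $f_j*\ell$, where $\ell(r):=e^{-|r|}/2$.

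**Theorem 1.** *Let Assumption 1 hold, with $n\ge n_0(B)$. A randomized polynomial-time decoder recovers $(x_0,y_0)$ exactly with probability at least $1-1/n$, provided that*

$$1-p_j\ge\big(\mu_j\log^6n\big)^{1+\beta}\quad\text{for all }j. \tag{3}$$

*Outline of the proof.* A coarse estimate confines each $x_j$ to a short interval. On that interval the continuous part of $y_j$ is almost uniform, so the atom at zero stands out. This lets us turn $z_j$ into many weak but independent measurements of $x_j$, which we use to halve the error repeatedly. Section 4 gives the full proof. □

**Theorem 2.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $n\ge3$, $D\ge1$ and $0\le\beta\le1/2$. Suppose that $\mathcal X$ is $D$-regular and that*

$$n^{-3}\le1-p_j\le\Big(\frac{c_0\,\mu_j}{\sqrt{D\log n}}\Big)^{1+\beta}\quad\text{for all }j. \tag{4}$$

*Let $\theta_S\sim N(0,\sigma^2\mathrm{Id})$ with $\sigma=c_1/\sqrt D$. There are densities $f_j\in\mathcal D(\beta,5)$, depending only on $\beta$ and $p_j$, such that under Assumption 1 every estimator of coordinate degree at most $D$ satisfies*

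$$\mathbb E\|\hat x-x\|_2^2\ge\Big(1-\frac1{10D}\Big)\mathbb E\|x\|_2^2 .$$

*When $\beta=1/2$, one can take $f_j=\varphi$.*

*Outline of the proof.* We hide the atom by cutting a narrow notch in the Gaussian density. For each coefficient of $\theta$, we then construct a random variable of small norm that has the same correlation with every function of $D$ observations. Its norm is bounded by a sum over trees, which (2) controls. Section 5 gives the full proof. □

Under (4), therefore, these estimators barely improve on $\hat x=0$. For polylogarithmic $D$, conditions (3) and (4) match up to logarithmic factors. The Gaussian case shows that further smoothness cannot raise the worst-case exponent above $3/2$.

Theorem 2 is unconditional, but it does not cover every polynomial-time algorithm. The next result shows that the class it covers does succeed above the threshold, and that the signal remains identifiable well below it.

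**Proposition 1.** *Let Assumption 1 hold, with $n\ge3$, $\theta_S\sim N(0,\sigma^2\mathrm{Id})$ and $0<\sigma\le1$.*

*(a) If $q_j\ge A^3\mu_j^{1+\beta}$ for all $j$, where $A\ge1$, then an estimator of coordinate degree one has $\mathbb E\|\hat x-x\|_2^2\le C(B)A^{-1}\,\mathbb E\|x\|_2^2$.*

*(b) If $q_j\ge100\mu_j^2\log n$ for all $j$, then exhaustive search, without knowledge of $S$, recovers $(x_0,y_0)$ with probability at least $1-1/n$.*

*Proof.* (a) Put $b_j=A\sigma\mu_j$, $w_j=q_j^{-1}z_j\mathbb 1\{|z_j|\le b_j\}$ and $\hat x=Pw$. The $w_j$ are independent given $x$, so

$$\mathbb E\|\hat x-x\|_2^2\le\sum_j\mathbb E\big(\mathbb E[w_j\mid x]-x_j\big)^2+\sum_j\mu_j^2\,\mathbb Ew_j^2 .$$

The Hölder condition bounds the conditional bias by $|x_j|\mathbb 1\{|x_j|>b_j\}+Bb_j^{2+\beta}/q_j$. Its mean square is at most $C\sigma^2\mu_j^2/A$. Also $\mathbb Ew_j^2\le\sigma^2\mu_j^2/q_j+Bb_j^3/q_j^2\le C\sigma^2/A$. Summing over $j$ proves (a).

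(b) Let $\mathcal A_0=\{i:U_{ji}^2\le q_j/(100L)\text{ for all }j\}$, which contains $S$. Search for a smallest set of vectors whose span contains $z$, among the $u_i$ with $i\in\mathcal A_0$ and the coordinate vectors $e_j$.

Apply (F1) with $A=50L$ and $t=1/2$. With probability at least $1-1/n$, every $U_{\Omega,S\cup\{i\}}$ with $i\in\mathcal A_0$ has full column rank, even after one row is deleted. On this event $\mathcal W:=\operatorname{span}\{u_i,e_j:i\in S,\ j\notin\Omega\}$ has dimension $s+n-|\Omega|$ and contains no other candidate vector.

Given $\Omega$, the vector $z$ has a density on $\mathcal W$. Almost surely, then, every candidate span that contains $z$ contains $\mathcal W$. The smallest set is therefore the true one. □

Three examples illustrate these results.

**Example 1.** *Sines and spikes.* Let $n$ be odd, $\Phi=\mathrm{Id}$, and $\Psi$ the real Fourier basis. Let $\mathcal X$ be spanned by the sines and cosines at a set $F\subset\{1,\dots,(n-1)/2\}$ of $s/2$ frequencies. Then

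$$P_{jl}=\frac2n\sum_{\omega\in F}\cos\frac{2\pi\omega(j-l)}n,\qquad\mu_j^2=\frac sn .$$

For most $F$, Hoeffding's inequality gives $|P_{jl}|\le C\mu_j^2\sqrt{L/s}$ for all $j\ne l$. By Gershgorin's theorem, $\mathcal X$ is then $D$-regular for $D\le c\sqrt{s/L}$. Take $q_j\equiv q$, and let $s$ be a fixed power of $n$ with exponent in $(0,1)$. Up to logarithmic factors, (3) and (4) meet when the expected number of spike-free positions is

$$qn= n^{(1-\beta)/2}s^{(1+\beta)/2}.$$

In contrast, (P) needs $qn\gtrsim\sqrt{ns}$ for every $\lambda$. Indeed, optimality of the true pair gives a vector $v$ with $\|U^\top v\|_\infty\le1$, $V^\top v=\operatorname{sgn}\theta_S$, $\|v\|_\infty\le\lambda$, and $v_j=\lambda\operatorname{sgn}y_j$ off $\Omega$. If $|\Omega|\le n/2$, then $\|v\|_2^2\le n$ forces $\lambda\le\sqrt2$. With $g=V\operatorname{sgn}\theta_S$, we get

$$s=\langle v,g\rangle\le\sqrt2\,\big(|\langle\operatorname{sgn}y,g\rangle|+\|g_\Omega\|_1\big).$$

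The bracket has mean at most $\sqrt s+q\sqrt{ns}$. By Markov's inequality, (P) fails with probability tending to one if $qn=o(\sqrt{ns})$.

**Example 2.** *Coherent bases.* Theorem 1 does not involve the mutual coherence, so it also covers pairs such as the Haar and real Fourier bases. Whenever $\max_j\mu_j\le L^{-6}$, choose the smallest probabilities $q_j$ that it allows. Since $\sum_j\mu_j^2=s$, Hölder's inequality gives

$$\mathbb E|\Omega|\le1+L^9\,n^{(1-\beta)/2}s^{(1+\beta)/2}.$$

**Example 3.** *Regularity cannot be omitted.* Let $\Phi=\mathrm{Id}$ and $q_j\equiv q$. Let $\mathcal X$ consist of the vectors that are constant on each of $s$ blocks of length $m=n/s$. Almost surely, two entries of $z$ in a block agree only if both indices lie in $\Omega$. Hence the degree-two estimator

$$\frac1{q^2m(m-1)}\sum_{j\ne l\text{ in the block}}z_j\mathbb 1\{z_j=z_l\}$$

has vanishing relative error as soon as $qm=q/\mu_j^2\to\infty$.

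## 4. PROOF OF THEOREM 1

Constants in this section may depend on $B$, and $n$ is large. Set

$$k=\lceil L\rceil,\qquad T=\lceil5L\rceil,\qquad N=T(k+1),$$

$$m_j=q_j^{1/(1+\beta)}L^{-6},\qquad b_j=m_jL^2,\qquad h_j=q_j+2b_jp_jf_j(0),$$

$$\pi_j=\frac{h_j}{10BN},\qquad\alpha_j=\frac{q_j}{100Nh_j}.$$

Condition (3) says that $\mu_j\le m_j$. Hence the known set $\mathcal A:=\{i:|U_{ji}|\le m_j\text{ for all }j\}$ contains $S$. Since $\beta\le1/2$, we have $m_j\le q_j^{2/3}L^{-6}$. The definitions then give

$$b_j^{1+\beta}\le q_jL^{-4},\quad b_jh_j\le Cq_jL^{-4},\quad m_j^2\le q_jL^{-12},\quad m_j^2h_j\le Cq_j^2L^{-12}. \tag{5}$$

Write $\operatorname{soft}_\tau(r)=(r-\tau)_+-(-r-\tau)_+$.

> **Algorithm 1** Demixing decoder
>
> 1). Draw independent $\varepsilon_j$ with density $\ell$. Put $z'=z+\varepsilon$ and $\tilde x=U\operatorname{soft}_{\tau_0}(U^\top z')$, where $\tau_0=L^{5/4}$.
>
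> 2). Start from $\hat x=\tilde x$ and $\rho=L^2$. Repeat $T$ times: update $\hat x$ as in Lemma 3, then halve $\rho$.
>
> 3). Put $\hat\Omega=\{j:|z_j-\hat x_j|\le n^{-3}\}$.
>
> 4). Minimize $\|\vartheta\|_1$ over $\vartheta$ supported on $\mathcal A$ with $(U\vartheta)_{\hat\Omega}=z_{\hat\Omega}$. Return $\Psi^\top\vartheta$ and $z_0-\Psi^\top\vartheta$.

Let $I_j:=[\tilde x_j-b_j,\tilde x_j+b_j]$.

**Lemma 1.** *With probability $1-O(n^{-2})$, $x_j\in I_j$ for all $j$.*

*Proof.* The entries of $w=y+\varepsilon$ are independent and symmetric, with $\mathbb Ee^{|w_j|/2}\le2B$. Let $\bar w_j=w_j\mathbb 1\{|w_j|\le\tau_0\}$. By this tail bound and Bernstein's inequality, $w=\bar w$ and $\|U^\top w\|_\infty\le\tau_0$, except with probability $Cne^{-c\tau_0}$. On this event,

$$x_j-\tilde x_j=G_j:=\sum_{i\in S}U_{ji}\big[\theta_i-\operatorname{soft}_{\tau_0}(\theta_i+\langle u_i,\bar w\rangle)\big].$$

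Fix $\theta$ and sort the terms by the sign of $U_{ji}$. This writes $G_j$ as a difference of two convex functions of $\bar w$, each $\mu_j$-Lipschitz by (2). By (F2), $|G_j-\mathbb E[G_j\mid\theta]|\le C\mu_j\tau_0\sqrt L$ with probability $1-O(n^{-3})$.

By symmetry of $\bar w$, we have $\mathbb E[G_j\mid\theta]=\sum_{i\in S}U_{ji}a_i\operatorname{sgn}\theta_i$. Here $a_i$ is a function of $|\theta_i|$, and $|a_i|\le\tau_0$. Hoeffding's inequality bounds this sum by $C\mu_j\tau_0\sqrt L$ with the same probability. Finally, $C\mu_jL^{7/4}\le b_j$. □

The refinement needs fresh, unbiased measurements in each round. Splitting the coordinates into batches would not provide them, because coordinates already used would be missing from later batches. Instead, we simulate the measurements. The construction is in the spirit of data fission [10] and of the rejection kernels and cloning maps of [11].

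A *query* is a list of continuous functions $a_j:I_j\to[-1,1]$, chosen using $z'$ and the earlier answers. An *ideal answer* is a vector $\omega\in\{0,\pm1\}^n$ whose entries, given $\theta$, $z'$ and the earlier answers, are independent with

$$\mathbb P(\omega_j=\pm1)=\frac{\pi_j}2\big(1\pm\alpha_ja_j(x_j)\big),\qquad\mathbb P(\omega_j=0)=1-\pi_j. \tag{6}$$

**Lemma 2.** *Using $z$ and $z'$, one can answer $N$ successive queries so that the answers are ideal whenever $x_j\in I_j$ for all $j$. The procedure can be implemented in polynomial time with total variation error $O(n^{-2})$.*

*Proof.* Fix $j$ and omit it from the notation. On continuous functions on $I$, with the supremum norm, define

$$(\mathcal Lg)(v)=qg(v)+p\int_Ig(r)f(r-v)\,dr,\qquad\mathcal L_0g=qg+pf(0)\int_Ig .$$

If $\Pi$ denotes averaging over $I$, then $\mathcal L_0^{-1}=q^{-1}(\mathrm{Id}-\frac{h-q}h\Pi)$. Thus $\|\mathcal L_0^{-1}\|\le2/q$. By (5), the difference $E=\mathcal L-\mathcal L_0$ has norm at most $B(2b)^{1+\beta}\le q/16$. It follows that $\|\mathcal L^{-1}\|\le4/q$. The identity $\mathcal L^{-1}g-1/h=\mathcal L^{-1}(g-1-E1/h)$ now gives

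$$\|g-1\|_\infty\le\frac q{16h}\quad\Longrightarrow\quad\frac1{2h}\le\mathcal L^{-1}g\le\frac3{2h}. \tag{7}$$

Let $M(v)=\int\ell(z'-v-r)\,\nu(dr)$. The function $\log M$ is 1-Lipschitz, and $M(v)\le B\ell(z'-v)$. Given $\theta$ and the whole vector $z'$, the entries of $z$ are independent, and the present entry has law

$$\frac{\ell(z'-r)}{M(x)}\big[q\,\delta_x(dr)+pf(r-x)\,dr\big].$$

Define $(\mathcal Kg)(r)=\mathcal L^{-1}(Mg)(r)/\ell(z'-r)$ for $r\in I$, and $(\mathcal Kg)(r)=0$ otherwise. Then

$$\mathbb E\big[(\mathcal Kg)(z)\mid\theta,z'\big]=g(x)\quad\text{if }x\in I. \tag{8}$$

Consider the queries made so far and a string $\mathbf w$ of answers at this coordinate. Let $Q_{\mathbf w}(v)$ be the product of the corresponding probabilities (6), with $v$ in place of $x$. Define

$$R_{\mathbf w}=\begin{cases}\mathcal KQ_{\mathbf w}&\text{if }\mathbf w\text{ has a nonzero symbol},\\ 1-\mathcal K(1-Q_{\mathbf w})&\text{otherwise.}\end{cases}$$

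By linearity, $R_\emptyset=1$ and $R_{\mathbf w}=\sum_{\omega\in\{0,\pm1\}}R_{\mathbf w\omega}$.

These functions are nonnegative. Indeed, by (5), $\log(MQ_{\mathbf w})$ differs from its value at $\tilde x$ by at most $b+3N\alpha\le q/(25h)$ on $I$. So (7) applies to $MQ_{\mathbf w}$ divided by its value at $\tilde x$, and $\mathcal KQ_{\mathbf w}\ge0$. For an all-zero string, $1-Q_{\mathbf w}$ is a constant at most $N\pi$. Hence $R_{\mathbf w}\ge1-3N\pi Be^b/(2h)\ge1/2$.

After the string $\mathbf w$, answer $\omega$ with probability $R_{\mathbf w\omega}(z)/R_{\mathbf w}(z)$, independently across coordinates. Now fix a complete transcript, with string $\mathbf w_j$ at coordinate $j$. Together with $z'$, it determines all the queries. Its probability given $z,z'$ telescopes to $\prod_jR_{\mathbf w_j}(z_j)$. By (8), its probability given $\theta,z'$ is $\prod_jQ_{\mathbf w_j}(x_j)$. This is the ideal law.

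To implement the procedure, we must evaluate $\mathcal L^{-1}g$ for functions $g$ as in (7). These values are at least $1/(2h)\ge1/4$. Truncate the series $\sum_{t\ge0}(-\mathcal L_0^{-1}E)^t\mathcal L_0^{-1}g$ after $O(\log n)$ terms and expand $\mathcal L_0^{-1}$. The result is a sum of polynomially many averages, over powers of $I$, of explicit integrands bounded by $2/q\le2n^3$. Monte Carlo integration gives relative error $n^{-4}$ in polynomial time, except with probability $e^{-n}$. Each of the $nN$ transitions is therefore accurate to $O(n^{-4})$. □

**Lemma 3.** *Assume ideal answers and fix $\rho>0$. There is an update that uses $k+1$ queries and, outside an event of probability $O(n^{-3})$, turns an estimate satisfying $|\hat x_j-x_j|\le\rho m_j$ for all $j$ into one satisfying $|\hat x_j-x_j|\le\rho m_j/2$ for all $j$.*

*Proof.* Let $a_j(v)$ be $(v-\hat x_j)/(\rho m_j)$, clipped to $[-1,1]$. Ask this query $k+1$ times, and call the answers $\omega^{(0)},\dots,\omega^{(k)}$. Put

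$$W_j^{(r)}=\frac{\rho m_j}{\pi_j\alpha_j}\,\omega_j^{(r)},\qquad X^{(r)}=U^\top(\hat x+W^{(r)})=:\theta+\xi^{(r)}.$$

Condition on $\theta$, $z'$ and the earlier answers. By (5) and (6),

$$\mathbb EW_j^{(r)}=x_j-\hat x_j,\qquad\mathbb E(W_j^{(r)})^2\le C\rho^2L^{-6},\qquad m_j|W_j^{(r)}|\le C\rho L^{-8}.$$

Let $\gamma=\rho L^{-2}$. Take any unit vector $v$ that is determined by the conditioning and has $|v_j|\le m_j$ for all $j$. Bernstein's inequality gives $|\langle v,W^{(r)}-\mathbb EW^{(r)}\rangle|\le\gamma$, except with probability $2e^{-cL^2}$. This applies to $u_i$ for $i\in\mathcal A$. By (2), it also applies to $Ug/\|g\|_2$ when $g$ is supported on $S$ and determined by the conditioning. Thus each of the bounds

$$|\xi_i^{(r)}|\le\gamma\quad(i\in\mathcal A),\qquad|\langle g,\xi^{(r)}\rangle|\le\gamma\|g\|_2 \tag{9}$$

fails with probability at most $2e^{-cL^2}$. We use $O(nk)$ of them.

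Thresholding $X^{(0)}$ directly could create biases that add up at one coordinate of $x$. We remove them by a Taylor expansion with independent copies, a device used in functional estimation [12]. Let $\tau=2k\gamma$ and

$$\eta(t)=\mathbb E\operatorname{soft}_{2\tau}(t+Z_1+\dots+Z_k),$$

where the $Z_r$ are independent and uniform on $[-2\gamma,2\gamma]$. This explicit spline is odd, vanishes on $[-\tau,\tau]$, and satisfies $|\eta(t)-t|\le2\tau$. Each derivative after the first turns one average into a difference quotient. Therefore

$$\|\eta^{(l)}\|_\infty\le(2\gamma)^{1-l},\qquad1\le l\le k+1 .$$

The new estimate is $U\hat\theta$, where $\hat\theta_i=0$ for $i\notin\mathcal A$ and

$$\hat\theta_i=\sum_{l=0}^k\frac{\eta^{(l)}(X_i^{(0)})}{l!}\prod_{r=1}^l\big(X_i^{(r)}-X_i^{(0)}\big),\qquad i\in\mathcal A.$$

By (9), $\hat\theta$ vanishes off $S$. For $i\in S$, let $d_i=-\xi_i^{(0)}$, so that the factors in the product are $d_i+\xi_i^{(r)}$. Telescoping the products and applying Taylor's theorem gives

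$$\hat\theta_i=\eta(\theta_i)+\operatorname{rem}_i+\sum_{r=1}^kg_i^{(r)}\xi_i^{(r)},\qquad|\operatorname{rem}_i|\le\frac\gamma{(k+1)!},$$

where

$$g_i^{(r)}=\sum_{l=r}^k\frac{\eta^{(l)}(X_i^{(0)})}{l!}\,d_i^{\,l-r}\prod_{r'=1}^{r-1}\big(d_i+\xi_i^{(r')}\big),\qquad|g_i^{(r)}|\le\frac2{r!}.$$

The vector $(U_{ji}g_i^{(r)})_{i\in S}$ is determined before answer $r$, so (9) applies to it.

Since $\eta$ is deterministic and odd, Hoeffding's inequality over the signs of $\theta$ gives

$$\Big|\sum_{i\in S}U_{ji}\big(\eta(\theta_i)-\theta_i\big)\Big|\le C\mu_j\tau\sqrt L\quad\text{for all }j,$$

with unconditional probability $1-O(n^{-3})$. Adding the three contributions,

$$|(U\hat\theta)_j-x_j|\le C\mu_j\tau\sqrt L+\frac{\mu_j\gamma\sqrt n}{(k+1)!}+4\mu_j\gamma\le C\rho\mu_jL^{-1/2}\le\frac{\rho m_j}2 .\qquad\square$$

*Proof of Theorem 1.* By Lemmas 1–3, step 2 ends with $\|\hat x-x\|_\infty\le2^{-T}\le n^{-3}$, with probability $1-O(n^{-2})$. Also $\mathbb P(0<|y_j|\le2n^{-3})\le4Bn^{-3}$. Hence $\hat\Omega=\Omega$ with probability $1-O(n^{-2})$.

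For step 4 we use the least-squares certificate of [13]. Let $\Delta=\operatorname{diag}(\mathbb 1\{j\in\Omega\}/q_j)$ and $G=V^\top\Delta V$. For each $i\in\mathcal A$, apply (F1) to the columns indexed by $S\cup\{i\}$, with $A=L^{12}/2$ and $t=1/L$. With probability $1-O(n^{-2})$,

$$\|G^{-1}\|\le2,\qquad\|V^\top\Delta u_i\|_2\le1/L\quad(i\in\mathcal A\setminus S).$$

The vector $v=\Delta VG^{-1}\operatorname{sgn}\theta_S$ is supported on $\Omega$ and satisfies $V^\top v=\operatorname{sgn}\theta_S$. The signs are independent of $\Omega$. By Hoeffding's inequality, $|\langle u_i,v\rangle|<1$ for all $i\in\mathcal A\setminus S$, except with probability $2ne^{-L^2/8}$.

Every feasible $\vartheta$ now satisfies $\|\vartheta\|_1\ge\langle v,U\vartheta\rangle=\|\theta\|_1$. Equality forces $\vartheta$ to be supported on $S$, and then invertibility of $G$ forces $\vartheta=\theta$. □

## 5. PROOF OF THEOREM 2

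Constants in this section are absolute. We fix $c_1\le1/3$ at the end and put $c_0=c_1/56$. Let $\sigma_j=\sigma\mu_j\le1/3$ be the standard deviation of $x_j$. Condition (4) gives

$$\sigma_j\ge56\sqrt L\,q_j^{1/(1+\beta)},\qquad n^{-3}\le q_j\le\min\{\sigma_j,1/8\}. \tag{10}$$

Fourier transforms are written $\hat\nu(\zeta)=\int e^{\mathrm i\zeta r}\nu(dr)$.

We first construct the densities. Hiding an atom inside an almost Gaussian law is also the starting point of [4], which uses a discrete Gaussian.

**Lemma 4.** *There are $f_j\in\mathcal D(\beta,5)$ such that $\varphi/2\le p_jf_j\le3\varphi/2$ and, for all real $t,w$,*

$$|\hat\nu_j(t+\mathrm iw)|\le2e^{w^2/2}\big(e^{-t^2/2}+\sigma_j^{3/2}e^{\sigma_j^2t^2/8}\big). \tag{11}$$

*They depend only on $\beta$ and $p_j$. If $\beta=1/2$, one can take $f_j=\varphi$.*

*Proof.* If $\beta=1/2$ and $f_j=\varphi$, then $\hat\nu_j(\zeta)=q_j+p_je^{-\zeta^2/2}$. The claim follows because $q_j\le\sigma_j^{3/2}$ by (10).

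For general $\beta$, write $q=q_j$ and $b=8q^{1/(1+\beta)}$. Fix a function $K$ whose Fourier transform is smooth, even, $[0,1]$-valued, equal to $1$ on $[-1,1]$ and supported on $[-2,2]$. Then $|K|,|K'|\le1$. The signed measure

$$\varrho(dr)=qe^{-r^2/2}\big(\delta_0(dr)-b^{-1}K(r/b)\,dr\big)$$

has transform

$$\hat\varrho(\zeta)=q\int\big(1-\hat K(bu)\big)\varphi(\zeta-u)\,du .$$

In particular $0\le\hat\varrho(0)\le q$. Define $\nu_j=(1-\hat\varrho(0))\varphi(r)\,dr+\varrho$. This measure has total mass one, an atom of mass $q$ at zero, and continuous part

$$p_jf_j(r)=\varphi(r)\Big[1-\hat\varrho(0)-\sqrt{2\pi}\,\frac qb\,K(r/b)\Big].$$

The bracket lies in $[1/2,3/2]$. Its $\beta$-Hölder constant is at most $2\sqrt{2\pi}\,q/b^{1+\beta}<1$. Since $p_j\ge7/8$ and $\int e^{|r|}\varphi<2.8$, we get $f_j\in\mathcal D(\beta,5)$.

For a standard Gaussian variable $Z$,

$$|\hat\varrho(t+\mathrm iw)|\le qe^{w^2/2}\,\mathbb P(|t+Z|\ge1/b).$$

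If $|t|\le1/(2b)$, the probability is at most $\mathbb P(|Z|\ge|t|)\le e^{-t^2/2}$. If $|t|>1/(2b)$, then $\sigma_j\ge7b\sqrt L$ gives $e^{\sigma_j^2t^2/8}\ge n^{3/2}\ge\sigma_j^{-1/2}$. Hence $q\le\sigma_j^{3/2}e^{\sigma_j^2t^2/8}$. In both cases (11) follows. □

Fix $i\in S$ and let $\vartheta=\theta_i/\sigma$. We will construct a random variable $H$ such that

$$\mathbb E[H\mid z_I]=\mathbb E[\vartheta\mid z_I]\quad(|I|\le D),\qquad\mathbb EH^2\le\frac1{10D}. \tag{12}$$

Bounding low-degree correlation by cumulants is due to Schramm and Wein [14], and doing so by a dual certificate is the approach of Sohn and Wein [15]. Here the cumulants are functions, which we define through their Fourier transforms.

*Step 1: the cumulant functions.* Let $\chi_I$ be the characteristic function of $z_I$. With $\chi_j(\zeta_j)=\hat\nu_j(\zeta_j)e^{-\sigma_j^2\zeta_j^2/2}$ and $v_{jl}=\sigma^2P_{jl}\zeta_j\zeta_l$, we have

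$$\chi_I=\prod_{j\in I}\chi_j\prod_{\{j,l\}\subset I}e^{-v_{jl}}.$$

For $1\le|J|\le D$, define

$$\Gamma_J=\prod_{j\in J}\chi_j\sum_{\mathsf G\text{ connected on }J}\ \prod_{jl\in\mathsf G}(e^{-v_{jl}}-1),\qquad\hat\kappa_J=\mathrm i\sigma\Big(\sum_{j\in J}U_{ji}\zeta_j\Big)\Gamma_J .$$

The function $\hat\kappa_J$ vanishes whenever one of its arguments is zero.

Expand $\chi_I$ as a sum over graphs and isolate the component of a given $j\in I$. This gives $\chi_I=\sum_{J:\,j\in J\subset I}\Gamma_J\chi_{I\setminus J}$. Gaussian integration by parts then yields, for real $t$ and $|I|\le D$,

$$\mathbb E\big[\vartheta e^{\mathrm i\langle t,z_I\rangle}\big]=\mathrm i\sigma\sum_{j\in I}U_{ji}t_j\,\chi_I=\sum_{\emptyset\ne J\subset I}\hat\kappa_J\,\chi_{I\setminus J}. \tag{13}$$

Now write $\zeta=t+\mathrm iw$. Since $\operatorname{Re}v_{jl}=\sigma^2P_{jl}(t_jt_l-w_jw_l)$, regularity gives the hypothesis of (F3) with $a_j=\sigma_j^2|\zeta_j|^2/4$. By (11) and $\sigma_j^2\le1/9$,

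$$|\chi_j(\zeta_j)|^2e^{2a_j}\le\Lambda_j(\zeta_j):=8e^{7w_j^2/6}\big(e^{-t_j^2}+\sigma_j^3e^{-\sigma_j^2t_j^2/4}\big).$$

Let $m=|J|$. Apply (F3), and then the Cauchy–Schwarz inequality over the $m^{m-1}$ rooted trees $(\mathsf T,o)$ on $J$. We obtain

$$|\hat\kappa_J(\zeta)|^2\le m^{m-1}\sum_{(\mathsf T,o)}\sigma^2U_{oi}^2\prod_{j\to l}\sigma^4P_{jl}^2\ \prod_{j\in J}|\zeta_j|^{2d_j}\Lambda_j(\zeta_j). \tag{14}$$

Here $j\to l$ runs over parent–child pairs, and $d_j$ is one plus the number of children of $j$.

Thus $\hat\kappa_J$ is entire and has Gaussian decay in $t$, locally uniformly in $w$. Its inverse transform $\kappa_J$ is real and continuous. Shifting the contour shows that $\kappa_J$ decays faster than every exponential, and that

$$\int\kappa_J(r)^2e^{-2\langle w,r\rangle}dr=(2\pi)^{-m}\int|\hat\kappa_J(t+\mathrm iw)|^2dt. \tag{15}$$

The integral of $\kappa_J$ in any single variable is zero.

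*Step 2: the certificate.* Define

$$H_J=\kappa_J(z_J)\prod_{j\in J}\frac{\mathbb 1\{y_j\ne0\}}{p_jf_j(y_j)},\qquad H=\sum_{1\le|J|\le D}H_J .$$

Given $x$ and $y_{J^c}$, integrating over $y_J$ cancels the densities and leaves a Lebesgue integral in $z_J$. Therefore $\mathbb E[H_Je^{\mathrm i\langle t,z_I\rangle}]$ equals $\hat\kappa_J\chi_{I\setminus J}$ if $J\subset I$, and zero otherwise. Comparison with (13) proves the first part of (12).

Next, $p_jf_j\ge\varphi/2$ and $(r-x)^2/2\le\frac34r^2+\frac32x^2$. Hence

$$\mathbb EH_J^2=\int\kappa_J(r)^2\,\mathbb E\prod_{j\in J}\frac1{p_jf_j(r_j-x_j)}\,dr\le C^m\int\kappa_J(r)^2e^{3\|r\|_2^2/4}dr, \tag{16}$$

where we used $\mathbb Ee^{3\|x_J\|_2^2/2}\le(1-3\sigma^2)^{-m/2}$. Step 3 shows that the right side is finite.

The $H_J$ are orthogonal. Indeed, if $j\in J\setminus J'$, then $H_{J'}$ does not depend on $y_j$, while $H_J$ has mean zero in $y_j$.

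*Step 3: summing over trees.* Let the $w_j$ be independent $N(0,3/8)$ variables. Then $e^{3\|r\|_2^2/4}=\mathbb E_we^{-2\langle w,r\rangle}$. The density of $w_j$ is proportional to $e^{-4w_j^2/3}$, and $4/3>7/6$. So the Gaussian moment formula gives

$$\mathbb E_{w_j}\int|\zeta_j|^{2d}\Lambda_j(\zeta_j)\,dt_j\le C^d\,d!\,\sigma_j^{2-2d}\qquad(d\ge1).$$

The power of $\sigma_j$ amounts to one factor $\sigma_j^{-2}$ for each child of $j$. Since $\sum_jd_j=2m-1$, combining this bound with (14)–(16) gives

$$\mathbb EH_J^2\le(C\sigma^2)^m\,m^{m-1}\sum_{(\mathsf T,o)}U_{oi}^2\prod_{j\to l}\frac{P_{jl}^2}{\mu_j^2}\ \prod_{j\in J}d_j!\,.$$

Sum over $|J|=m$. The sum over $J$ and $(\mathsf T,o)$ equals $1/m!$ times a sum over rooted trees on $\{1,\dots,m\}$ and injective maps into $\{1,\dots,n\}$. Drop injectivity and sum over the leaves first. Each edge contributes $\sum_lP_{jl}^2/\mu_j^2=1$ by (2), and the root contributes $\sum_oU_{oi}^2=1$.

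There are $(m-1)!/\prod_j(d_j-1)!$ rooted trees with prescribed $(d_j)$. There are at most $4^m$ such sequences, and $\prod_jd_j\le2^m$. Hence the sum of $\prod_jd_j!$ over all rooted trees on $\{1,\dots,m\}$ is at most $8^m(m-1)!$. For an absolute constant $C_1$, it follows that

$$\mathbb EH^2\le\sum_{m=1}^D(C_1\sigma^2)^mD^{m-1}.$$

Choose $c_1^2=\min\{1/9,\,1/(20C_1)\}$. The sum is then at most $2C_1\sigma^2\le1/(10D)$, which completes (12).

*Step 4: conclusion.* Let $\hat x$ have coordinate degree at most $D$, and put $F=\langle u_i,\hat x\rangle/\sigma$. By (12), $\mathbb E[\vartheta F]=\mathbb E[HF]$. Therefore

$$\mathbb E(F-\vartheta)^2=1-2\mathbb E[HF]+\mathbb EF^2\ge1-\mathbb EH^2\ge1-\frac1{10D}.$$

Multiplying by $\sigma^2$ and summing over $i\in S$ proves Theorem 2. □

## 6. CONCLUSION

How far the condition of [1] can be improved depends on the regularity of the coefficients of $y_0$. For known densities in $\mathcal D(\beta,B)$, the coherence exponent $1+\beta$ is attainable in polynomial time in every pair of orthonormal bases. On regular subspaces, it is the best worst-case exponent for estimators of polylogarithmic coordinate degree. We have not optimized the logarithmic factors. It remains open whether the decoder can do without the densities, and whether the lower bound extends to all efficient algorithms under a standard hardness assumption.
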